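# Event-Triggered Safe Boundary Control of the Multidimensional Stefan System: Maximal Safe Set and Limits of Shape Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies safe boundary control of the one-phase Stefan system in several space dimensions. Safety means that the temperature never falls below the melting point and the melt never leaves a target region. For finitely many heaters that cannot cool, with integrator dynamics and a prescribed dwell-time, we determine the maximal safe set. An event-triggered state feedback drives every state in this set exponentially to the attainable shape closest to the target. In dimension two or more, regulation to the target itself is destroyed by an arbitrarily small hot spot, whatever boundary flux is used. We then find the best possible accuracy in periodic slabs and planar annular regions, near a nominal state satisfying a strict setpoint condition. For bounded perturbations of $L^1$ size $\delta$ inside the initial liquid, the worst-case error is $\delta^{s_r/s_0}$ up to logarithmic factors. Here $s_0$ and $s_r$ are the initial and target depths, measured conformally in the annular case. The event-triggered controller attains this accuracy with polylogarithmically many heaters. No safe controller improves the exponent, even with cooling.

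## I. Introduction

Control Barrier Functions (CBFs) convert state constraints into conditions on the input [1]. For the Stefan model of melting, the constraints are that the liquid stays above the melting temperature and that the interface does not pass its setpoint. In one dimension, backstepping meets both and stabilizes the setpoint whenever the initial energy is below that of the target [2]. Actuator dynamics were handled with high-order CBFs in [3].

Digital implementations were developed by sampled-data control [4] and event-triggered control [5]. Koga, Demir, and Krstic [6] combined actuator dynamics, safety, exponential stability, and a minimum dwell-time. Later work treats higher-order interface dynamics [7] and tracking [8]. All these results are one-dimensional. The design in [6] uses the fact that one number, the energy deficit, determines where the interface stops.

A real melt pool has a shape, which its energy does not determine. In several dimensions, interface control has been studied by numerical optimization [9]. Geshkovski and Maity [10] proved local null controllability in a periodic strip, with surface tension and without a sign constraint on the temperature. For the uncontrolled problem, stability of the family of equilibria is shown in [11], and bounds on the spreading of the melt in [12]. These works do not determine which states can be kept safe, or whether a shape can be safely stabilized.

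This paper makes three contributions.

1. In any dimension, for heaters that cannot cool, it finds the maximal safe set for each dwell-time, together with a safety filter and an optimal event-triggered regulator (Theorems 1 and 2). The interface may be singular and may change topology.
2. In dimension $d\ge2$, it shows that the stabilization theorem of [6] has no analogue. Two states differing by a small hot spot cannot both be safely driven to the same shape (Theorem 3).
3. In slabs and planar annular regions, near a nominal state satisfying a strict setpoint condition, it finds the optimal exponent of the shape error and attains it (Theorem 4). This is the main result.

Several tools are classical. Integration of the temperature in time is due to Duvaut [13]; see also [14]. The supersolution test in Section II is a Stefan version of the least action principle for partial balayage and divisible sandpiles [15], [16]. Harmonic moments come from Hele-Shaw flow [17]. Bounding a sign-constrained control through a positive test function appears in [18]. Propagation of smallness and frequency truncation are standard for the elliptic Cauchy problem [19], and periodic checking of a trigger follows [20].

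## II. Stefan Model and Constraints

Let the material occupy $\Omega$, a bounded connected Lipschitz domain in $\mathbb R^d$ or a slab $\mathbb T^{d-1}\times(0,L)$ with $\mathbb T=\mathbb R/2\pi\mathbb Z$. After scaling, the enthalpy $E$ and the temperature $u=T-T_{\rm m}$ satisfy

$$E_t=\Delta u,\qquad u=\max\{E-1,0\}+\min\{E,0\},\qquad \partial_\nu u=q_{\rm c}\ \text{ on }\partial\Omega. \tag{1}$$

Solid at the melting temperature has $E=0$, and liquid has $E\ge1$. Where the interface is smooth, (1) is the heat equation with the Stefan condition. We write $\|\cdot\|_p$ for the $L^p$ norm. Integrals without a domain are over $\Omega$, and pointwise statements hold almost everywhere.

A solution is a weakly continuous map $E:[0,\infty)\to L^2(\Omega)$ with $u\in L^2_{\rm loc}([0,\infty);H^1(\Omega))$ such that $w(t)=\int_0^tu$ and $G(t)=\int_0^tq_{\rm c}$ satisfy

$$\int(E(t)-E_0)\varphi+\int\nabla w(t)\cdot\nabla\varphi=\int_{\partial\Omega}G(t)\varphi,\qquad \forall\varphi\in H^1(\Omega),\ t\ge0. \tag{2}$$

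For the control design, the flux comes from $m$ heaters with integrator dynamics:

$$q_{\rm c}=q(t)\cdot b=\sum_{i=1}^m q_i(t)b_i,\qquad \dot q=U,\qquad q\ge0. \tag{3}$$

The profiles $b_i\in L^2(\partial\Omega)$ are nonnegative with unit integral. Vector inequalities are componentwise. The delivered heat is $Q(t)=\int_0^tq$, and $|Q|=\sum_i|Q_i|$.

Let $D\subset\Omega$ be the target shape and $P=\Omega\setminus D$ the protected region. A trajectory is *safe* if, for all $t\ge0$,

$$u(t)\ge0\ \text{ in }\Omega,\qquad E(t)=0\ \text{ in }P. \tag{4}$$

The target equilibrium is $E=\mathbf 1_D$.

**Assumption 1.** The set $D$ is open, $P$ contains a ball, and $0\le E_0\in L^2(\Omega)$.

By Poincaré's inequality, there is $\lambda>0$ with $\|\nabla v\|_2^2\ge\lambda\|v\|_2^2$ for all $v\in H^1(\Omega)$ vanishing on $P$. The next lemma is classical [21], [22].

**Lemma 1.** *For $E_0\in L^2(\Omega)$ and $q_{\rm c}\in L^2_{\rm loc}([0,\infty);L^2(\partial\Omega))$ there is a unique solution. It is nondecreasing with respect to $E_0$ and $q_{\rm c}$. For $0\le s\le t$,*

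$$\tfrac12\|u(t)\|_2^2+\int_s^t\|\nabla u\|_2^2\le\tfrac12\|u(s)\|_2^2+\int_s^t\!\!\int_{\partial\Omega}q_{\rm c}u. \tag{5}$$

An *arbitrary flux* means any $q_{\rm c}$ allowed in Lemma 1.

If $q_{\rm c}\ge0$, comparison with zero gives $E\ge0$. Then $E=\chi+u$, where $\chi=\min\{E,1\}$ is the liquid fraction. Each $\chi(s)$ is a stationary solution with zero flux, so comparison also shows that $\chi$ is nondecreasing in time. Thus $u(s)(1-\chi(t))=0$ for $s\le t$, and integration in $s$ gives

$$E(t)\ge1\quad\text{on }\{w(t)>0\}. \tag{6}$$

We now replace the scalar energy CBF by a set. The *heat budget* $\mathcal C(E)$ consists of all $Q\in\mathbb R^m_+$ for which some $W\in H^1(\Omega)$, with $W\ge0$ in $\Omega$ and $W=0$ on $P$, satisfies

$$\int E\varphi-\int\nabla W\cdot\nabla\varphi+\int_{\partial\Omega}(Q\cdot b)\varphi\le\int_D\varphi,\qquad\forall\, 0\le\varphi\in H^1(\Omega). \tag{7}$$

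We call $W$ a *certificate*. These conditions are stationary, and they are linear in $(E,Q,W)$.

In Lemmas 2–4, Assumption 1 holds and $q_{\rm c}=q\cdot b$, where $q\ge0$ is any locally square-integrable signal.

**Lemma 2.** *If $Q(t)\in\mathcal C(E_0)$ at some time $t$, then $E(t)=0$ on $P$.*

*Proof.* Let $W$ be a certificate and put $z=w(t)-W$. By (2) and (7),

$$\int(E(t)-\mathbf 1_D)\varphi+\int\nabla z\cdot\nabla\varphi\le0,\qquad\forall\,0\le\varphi\in H^1(\Omega). \tag{8}$$

Take $\varphi=z_+$. By (6), both terms are nonnegative, so both vanish and $z_+$ is constant. If this constant were positive, then $E(t)\ge1$ everywhere, and the first term would be positive because $|P|>0$. Hence $z\le0$. In particular $w(t)=z=0$ on $P$.

Next take $\varphi=\psi\eta_\epsilon$, where $0\le\psi\in C_c^\infty(\Omega)$ and $\eta_\epsilon=(1+z/\epsilon)_+$. Since $\nabla z\cdot\nabla\eta_\epsilon\ge0$,

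$$\int(E(t)-\mathbf 1_D)\psi\eta_\epsilon\le-\int\eta_\epsilon\nabla z\cdot\nabla\psi .$$

As $\epsilon\to0$, $\eta_\epsilon$ converges boundedly to the indicator of $\{z=0\}$, where $\nabla z=0$. Therefore $E(t)\le\mathbf 1_D$ on $\{z=0\}$, which contains $P$. ∎

**Lemma 3.** *Suppose that the trajectory is safe and $q=0$ after time $t_1$. Then $\chi(t)$ increases to a limit $\chi_\infty\le\mathbf 1_D$, and*

$$\|u(t)\|_2\le e^{-\lambda(t-t_1)}\|u(t_1)\|_2\quad(t\ge t_1),\qquad \int\chi_\infty=\int E_0+|Q(t_1)|. \tag{9}$$

*Moreover $Q(t_1)\in\mathcal C(E_0)$, with a certificate satisfying $\|W\|_{H^1}\le C(\|E_0\|_2+|Q(t_1)|)$. The constant depends only on $\Omega$, $D$, and $b$.*

*Proof.* Both $u$ and $w$ vanish on $P$. Poincaré's inequality and (5) give the decay of $u$. Monotone convergence gives $\chi_\infty$, so $E(t)\to\chi_\infty$ in $L^2$. Taking $\varphi=1$ in (2) gives the second part of (9).

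Taking $\varphi=w(t)$ and using $E(t)w(t)\ge0$ gives

$$\|\nabla w(t)\|_2^2\le\int E_0w(t)+\int_{\partial\Omega}(Q(t)\cdot b)\,w(t).$$

The Poincaré and trace inequalities yield the stated $H^1$ bound for every $w(t)$. Let $W$ be a weak limit as $t\to\infty$. Passing to the limit in (2) and using $\chi_\infty\le\mathbf 1_D$ gives (7). ∎

**Lemma 4.**

*(i) The set $\mathcal C(E_0)$ is compact and convex, possibly empty. If it contains $Q$, it contains every $Q'$ with $0\le Q'\le Q$.*

*(ii) The trajectory is safe if and only if $Q(t)\in\mathcal C(E_0)$ for all $t$.*

*(iii) Whenever $Q(t)\in\mathcal C(E_0)$,*

$$\mathcal C(E(t))=\{R\ge0:\ Q(t)+R\in\mathcal C(E_0)\}. \tag{10}$$

*Proof.* Convexity and the second sentence of (i) follow from (7). Taking $\varphi=1$ gives $|Q|\le|D|-\int E_0$.

For closedness, deliver any $Q\in\mathcal C(E_0)$ by setting $q=Q$ on $[0,1]$ and $q=0$ afterwards. This is safe by Lemma 2. By Lemma 3, every point of $\mathcal C(E_0)$ therefore has a certificate in one fixed ball of $H^1$. Weak compactness gives closedness.

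Sufficiency in (ii) is Lemma 2. For necessity, switch the heaters off at any time $t_1$. The trajectory stays safe by comparison, so Lemma 3 gives $Q(t_1)\in\mathcal C(E_0)$.

For (iii), continue the signal by $q=R$ on $(t,t+1]$ and by zero afterwards. By (i) and Lemma 2, (4) holds on $[0,t]$. Thus the trajectory is safe from time $0$ exactly when it is safe from time $t$. Apply (ii) at both starting times. ∎

**Remark.** Let $d=1$ and $D=(0,s_r)$, with one heater at $0$. Let $E\ge1$ on $(0,s)$ and $E=0$ elsewhere. Then $\mathcal C(E)=[0,\sigma]$, where $\sigma=s_r-\int E$ is the energy CBF of [3], [6]. Indeed, $Q\le\sigma$ is necessary. For $0\le Q\le\sigma$, put $a=Q+\int E$ and solve $W''=\mathbf 1_{(0,a)}-E$ with $W=0$ beyond $a$. This $W$ is nonincreasing and is a certificate. Equation (10) then reads $\dot\sigma=-q$.

## III. Event-Triggered Control Design

Fix $\tau>0$. We use Zero-Order Hold (ZOH) inputs, constant on intervals $[t_j,t_{j+1})$ with $t_0=0$. An input is *admissible* if $t_{j+1}-t_j\ge\tau$ for all $j$, $q$ stays nonnegative, and the trajectory is safe. As in [6], the full state is available.

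### A. Triggering Condition for Safety

Ramping the heaters down to zero over one dwell-time delivers the heat $\tau q/2$. This suggests the convex set

$$\mathcal S_\tau=\{(E,q):\ \tau q/2\in\mathcal C(E)\}.$$

Holding $U=V$ on $[0,\tau]$ gives

$$q(\tau)=q(0)+\tau V,\qquad Q(\tau)+\tfrac\tau2q(\tau)=\tfrac{3\tau}2q(0)+\tau^2V. \tag{11}$$

We therefore define

$$\mathcal K(E,q)=\{V:\ q+\tau V\ge0,\ \ \tfrac{3\tau}2q+\tau^2V\in\mathcal C(E)\}$$

and the triggering rule

$$t_{j+1}=\inf\{t\in\tau\mathbb N:\ t>t_j,\ U(t_j)\notin\mathcal K(E(t),q(t))\}. \tag{12}$$

At an event, any element of $\mathcal K$ may be applied. Choosing the one nearest to an operator's request is a convex quadratic program in $(V,W)$.

### B. Triggering Condition for Regulation

For $(E,q)\in\mathcal S_\tau$, choose any maximizer

$$Q^*(E,q)\in\arg\max\{|Q|:\ Q\in\mathcal C(E),\ Q\ge\tau q/2\}. \tag{13}$$

One exists by Lemma 4(i). Define

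$$U^*(E,q)=\tau^{-2}\big(Q^*(E,q)-\tfrac{3\tau}2q\big). \tag{14}$$

The regulator applies $U^*$ at each event and uses the rule

$$t_{j+1}=\inf\{t\in\tau\mathbb N:\ t>t_j,\ U^*(E(t),q(t))\ne U(t_j)\}. \tag{15}$$

Both rules have dwell-time at least $\tau$, so Zeno behavior is excluded.

## IV. Closed-Loop Analysis and Main Results

### A. Maximal Safe Set

**Theorem 1.** *Let Assumption 1 hold, and consider (1), (3) with $q(0)=q_0\ge0$. An admissible input exists if and only if $(E_0,q_0)\in\mathcal S_\tau$. From this set, rule (12) is always feasible and produces an admissible input. More generally, an input that switches only on $\tau\mathbb N$ is admissible if and only if $U(t)\in\mathcal K(E(t),q(t))$ at $t=0,\tau,2\tau,\dots$.*

*Proof.* Under an admissible input, $q$ is affine and nonnegative on $[0,\tau]$. Hence $Q(\tau)\ge\tau q_0/2$, and Lemma 4 gives $(E_0,q_0)\in\mathcal S_\tau$.

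On $\mathcal S_\tau$, the set $\mathcal K$ contains $-q/\tau$. Hold any $V\in\mathcal K$ for time $\tau$. Then $q$ stays nonnegative and $Q(t)\in\mathcal C(E_0)$ on $[0,\tau]$, so (4) holds there. By (10) and (11), the state at time $\tau$ is again in $\mathcal S_\tau$. Induction proves feasibility and admissibility.

Conversely, let an admissible input switch only on $\tau\mathbb N$. By the first paragraph, the state lies in $\mathcal S_\tau$ at every clock instant. Then (10) and (11) show that each held value lies in $\mathcal K$. ∎

### B. Optimal Regulation

**Theorem 2.** *Let Assumption 1 hold and $(E_0,q_0)\in\mathcal S_\tau$. The regulator (13)–(15) is admissible and generates at most three events. The state converges to an equilibrium $(\chi_\infty,0)$, which depends on the initial state. The quantity*

$$\Phi(t)=\|u(t)\|_2+\|\chi(t)-\chi_\infty\|_1+|q(t)|$$

*satisfies $\Phi(t)\le C\Phi(0)e^{-\lambda t}$, where $C$ depends only on $\Omega,D,b,\tau$. Moreover, every trajectory $\tilde E$ with the same initial state and an admissible input satisfies*

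$$\|\tilde E(t)-\mathbf 1_D\|_1\ \ge\ \|\chi_\infty-\mathbf 1_D\|_1=|D|-\int E_0-|Q^*(E_0,q_0)|,\qquad\forall t\ge0. \tag{16}$$

In particular, the regulator converges to the target whenever any admissible input does.

*Proof.* By (13) and (14), $U^*\in\mathcal K$, so Theorem 1 gives admissibility. Write $Q_0^*=Q^*(E_0,q_0)$. By (11), $Q(\tau)+\tau q(\tau)/2=Q_0^*$.

Let $R$ be feasible in (13) at time $\tau$. Then $Q(\tau)+R\in\mathcal C(E_0)$ by (10), and $Q(\tau)+R\ge Q^*_0$. Maximality forces $R=\tau q(\tau)/2$. Hence $U(\tau)=-q(\tau)/\tau$, $q(2\tau)=0$, and $Q(2\tau)=Q_0^*$. The same argument gives $Q^*=0$ and $U^*=0$ from time $2\tau$ on. Lemma 3 now gives convergence and the equality in (16).

For another admissible input, $\tilde Q(\max\{t,\tau\})$ is feasible in (13) at time zero. Thus $|\tilde Q(t)|\le|Q_0^*|$. The inequality in (16) follows from

$$\|\tilde E(t)-\mathbf 1_D\|_1\ge|D|-\int\tilde E(t)=|D|-\int E_0-|\tilde Q(t)|.$$

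Finally, $|Q_0^*|=\int(\chi_\infty-E_0)\le\Phi(0)$, so $|q(t)|\le\max\{1,\tau^{-1}\}\Phi(0)$. Inequality (5), with the trace and Poincaré inequalities, gives $\|u(t)\|_2\le C\Phi(0)$ on $[0,2\tau]$. The term $\|\chi(t)-\chi_\infty\|_1$ is nonincreasing. For $t\ge2\tau$ it equals $\int u(t)$, because $\int E(t)=\int\chi_\infty$. The estimate for $\Phi$ follows from (9). ∎

### C. Impossibility of Safe Stabilization for $d\ge2$

In one dimension, extra heat in the liquid is compensated by heating less. In higher dimensions it cannot be compensated from the boundary. In the slab, balls below have radius less than $\pi$.

**Theorem 3.** *Let $d\ge2$ and $A>0$, and let $B_0,B\subset\Omega$ be disjoint closed balls. There are $C,\theta>0$ with the following property. Let $E,\tilde E$ be solutions with arbitrary fluxes, whose temperatures are nonnegative in $\Omega$ and vanish on $B_0$. Suppose that $f=\tilde E_0-E_0$ is supported in $B$. Then*

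$$\Big|\int f\Big|\le C\|\tilde E(\tilde t)-E(t)\|_1^{\theta} \tag{17}$$

*for all times $t,\tilde t$ such that $E_0,\tilde E_0,E(t),\tilde E(\tilde t)$ have $L^1$ norms at most $A$.*

*Proof.* Write $w=w(t)$, $\tilde w=\tilde w(\tilde t)$, and $\epsilon=\|\tilde E(\tilde t)-E(t)\|_1\le2A$.

We first bound $w$ independently of the flux and of the time. We know that $w\ge0$, $w=0$ on $B_0$, and $\Delta w=E(t)-E_0$ in $\Omega$. Consider concentric balls $B_r\subset B_{3r}\Subset\Omega$. The difference of their normalized indicators is the Laplacian of a bounded radial function supported in $\overline{B_{3r}}$. Testing (2) with that function gives

$$\frac1{|B_{3r}|}\int_{B_{3r}}w\le\frac1{|B_r|}\int_{B_r}w+C_rA .$$

Since $w\ge0$, this bounds the integral of $w$ over every ball of radius $r$ inside $B_{3r}$. Finite chains of balls starting in $B_0$ give $\|w\|_{L^1(S)}\le C_SA$ for every compact $S\subset\Omega$. The same holds for $\tilde w$.

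Let $v\in H_0^1(\Omega)$ solve $\Delta v=\tilde E(\tilde t)-E(t)$. Duality and the maximum principle give $\|v\|_1\le C\epsilon$. The function $h=\tilde w-w-v$ therefore satisfies

$$\Delta h=-f,\qquad\|h\|_{L^1(B_0)}\le C\epsilon,\qquad\|h\|_{L^1(S)}\le C_SA .$$

It is harmonic in $\Omega\setminus B$, which is connected because $d\ge2$.

We use the propagation of smallness that follows from the three-ball inequality [19] and the mean value property. For each compact $S\subset\Omega\setminus B$, there are a compact $S'\subset\Omega\setminus B$ and constants $C>0$, $\theta\in(0,1)$ such that every harmonic $h$ satisfies

$$\sup_S|h|\le C\|h\|_{L^1(B_0)}^\theta\|h\|_{L^1(S')}^{1-\theta}.$$

Choose $\eta\in C_c^\infty(\Omega)$ equal to one near $B$, and take $S=\operatorname{supp}\nabla\eta$. Then $|\int f|=|\int h\Delta\eta|\le C\epsilon^\theta$. ∎

Now take $B_0\subset P$, and let $f\ge0$ be a nonzero smooth hot spot supported in a ball $B\subset D$. Suppose that $E_0$ can be safely driven to $\mathbf 1_D$ in $L^1$. Letting $t\to\infty$ in (17) shows that every safe trajectory from $E_0+\delta f$, with $0<\delta\le1$, stays at distance at least $c\delta^{1/\theta}$ from $\mathbf 1_D$ forever. Hence the domain of attraction of any safe boundary controller has empty interior.

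### D. Sharp Accuracy of Shape Regulation

We now identify the optimal exponent in two geometries. Put $n=d-1\ge1$.

- **Slab.** Here $\Omega=\mathbb T^n\times(0,L)$ with coordinates $(x,y)$. The target is $D=\{y<s_r\}$ with $s_r<L$, and the heated wall is $\Gamma=\{y=0\}$.
- **Planar annular region.** Here $d=2$, and $D$ is bounded by two disjoint smooth Jordan curves: a component $\Gamma$ of $\partial\Omega$ and a curve $\Sigma\subset\Omega$. We use conformal coordinates $(x,y)\in\mathbb T\times(0,s_r)$ on $D$, with $\Gamma=\{y=0\}$. They are smooth up to the boundary, and $y/s_r$ is the harmonic measure of $\Sigma$.

In both cases the Dirichlet integral on $D$ has its Euclidean form in $(x,y)$. The volume element is $\rho\,dx\,dy$, with $\rho$ smooth and positive on $\overline D$. Heat on $\Gamma$ is measured per unit $dx$.

**Assumption 2.** The nominal state $\bar E$ is bounded. It is at least $1$ on a nonempty open Lipschitz set $D_0\subset D$ and zero elsewhere, and $s_0:=\sup_{D_0}y<s_r$. There are $c_0>0$, $\bar G\in L^\infty(\Gamma)$, and $\bar W\in H^1(\Omega)$ with

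$$\bar G\ge c_0,\qquad \bar W\ge c_0(s_r-y)^2\ \text{ in }D,\qquad \bar W=0\ \text{ on }P,$$

such that

$$\int\bar E\varphi-\int\nabla\bar W\cdot\nabla\varphi+\int_\Gamma\bar G\varphi\,dx=\int_D\varphi,\qquad\forall\varphi\in H^1(\Omega). \tag{18}$$

This is the strict setpoint condition: the heat pattern $\bar G$ fills $D$ exactly, with a margin. For flat states it follows from the strict form of the setpoint restriction of [6], as shown in Section V.

The perturbed initial states are

$$\mathcal U_\delta=\{E_0:\ 0\le E_0\le\|\bar E\|_\infty+1,\ \ E_0=0\text{ off }D_0,\ \ \|E_0-\bar E\|_1\le\delta\}.$$

For even $M\ge2$, the *$M$-array* has one uniform heater on each of the $M^n$ cells of the grid $(2\pi/M)\mathbb Z^n$ on $\Gamma$. If $\bar G$ is not constant, it has one more heater, with profile proportional to $\bar G-c_0$. Set

$$\gamma=\frac{s_r}{s_0},\qquad\Lambda=\log\frac1\delta,\qquad \varepsilon_M(\delta)=\max\big\{\delta^\gamma,\ \delta e^{-M(s_r-s_0)/2}\big\}.$$

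**Theorem 4.** *In either geometry, let Assumption 2 hold. There are $\delta_0,N>0$, independent of $M$ and $\tau$, such that the following hold for $0<\delta<\delta_0$.*

*(a) With the $M$-array, $(E_0,0)\in\mathcal S_\tau$ for every $E_0\in\mathcal U_\delta$. From this state, the regulator (13)–(15) achieves*

$$\|\chi_\infty-\mathbf 1_D\|_1\le\Lambda^N\varepsilon_M(\delta).$$

*(b) There is $E_0\in\mathcal U_\delta$, equal to $\bar E$ plus a smooth hot spot, from which every safe trajectory with an arbitrary flux satisfies*

$$\|E(t)-\mathbf 1_D\|_1\ge\Lambda^{-N}\delta^\gamma,\qquad\forall t\ge0 .$$

*(c) If $\bar G$ is constant, then for each even $M$ there is $E_0\in\mathcal U_\delta$ from which every safe trajectory driven by the $M$-array satisfies*

$$\|E(t)-\mathbf 1_D\|_1\ge\Lambda^{-N}\varepsilon_M(\delta),\qquad\forall t\ge0 .$$

The exponent has a simple origin. Cancelling a lateral mode of frequency $k$ at depth $s_0$ requires boundary heat of size $\delta e^{ks_0}$. Safety keeps this heat bounded, so only the modes with $k\lesssim\Lambda/s_0$ can be cancelled. The others reach the target front damped by $e^{-k(s_r-s_0)}$.

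*Proof.* Constants $c,C>0$ do not depend on $\delta,M,\tau$, or $E_0$, and $\delta$ is small throughout.

**Part (a).** We construct a certificate whose heat almost fills $D$.

*Step 1: cancel the low modes.* Let $F=\rho(E_0-\bar E)$, extended by zero to $\mathbb T^n\times(0,\infty)$. Then $|F|\le C$ and $\int|F|\,dx\,dy\le\delta$. With $F_k(y)$ the Fourier coefficients in $x$, define

$$\mu_k=\int_0^{s_0}F_k(y)\cosh(|k|y)\,dy,\qquad |\mu_k|\le\delta e^{|k|s_0}.$$

Here $|k|$ is the Euclidean norm of $k\in\mathbb Z^n$. Put

$$K=\min\Big\{\frac M2,\ \frac{\Lambda-(n+1)\log\Lambda}{s_0}\Big\}\ge1 .$$

Let $p_k$ be obtained by averaging $e^{ik\cdot x}$ over each cell. Then $|p_k|\le1$, and the spectrum of $p_k$ lies in $k+M\mathbb Z^n$. For $|k|<K$, its coefficient at $k$ is

$$a_k=\prod_{i=1}^n\Big(\frac{\sin(\pi k_i/M)}{\pi k_i/M}\Big)^2\ge(2/\pi)^{2n},$$

where a factor with $k_i=0$ equals one.

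The function $g=-\sum_{|k|<K}\mu_kp_k/a_k$ is real and constant on cells. Distinct indices in this sum are not congruent modulo $M$. Hence

$$g_k=-\mu_k\quad(|k|<K),\qquad \|g\|_\infty\le CK^n\delta e^{Ks_0}\le C/\Lambda. \tag{19}$$

*Step 2: estimate the remaining potential.* Since $g_0+\mu_0=0$, the problem

$$-\Delta v=F\ \text{ for }y>0,\qquad-\partial_yv=g\ \text{ at }y=0$$

has a finite-energy solution that decays as $y\to\infty$. The Neumann Green function of mode $k\ne0$ is $|k|^{-1}\cosh(|k|\min\{y,y'\})e^{-|k|\max\{y,y'\}}$. Thus, for $y>s_0$,

$$v=\sum_{|k|\ge K}\frac{\mu_k+g_k}{|k|}e^{-|k|y}e^{ik\cdot x}.$$

Let $y_1=(s_0+s_r)/2$. For $a\ge y_1-s_0$ we have $\sum_{|k|\ge K}e^{-a|k|}\le CK^ne^{-aK}$. Together with (19), this gives

$$|v|+|\nabla v|\le C\Lambda^{2n}\delta e^{-K(y-s_0)},\qquad y\ge y_1. \tag{20}$$

On $0<y<y_1$, split $v$ into a harmonic part carrying the boundary data and a part with source $F$. The first is bounded by $\|g\|_\infty(y_1-y)+\sup_{y=y_1}|v|$, by the maximum principle. The second is bounded by $C\|F\|_d\le C\delta^{1/d}$, by even reflection and the $L^\infty$ estimate for the Dirichlet problem [23, Ch. 8]. Consequently,

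$$|v|\le C/\Lambda,\qquad 0<y<y_1. \tag{21}$$

*Step 3: cut off near the target front.* Put $\ell=1/\Lambda$ and $J=[s_r-2\ell,s_r-\ell]\subset(y_1,s_r)$. Take a smooth $\zeta(y)\in[0,1]$, equal to one below $J$ and zero above $J$, with $|\zeta'|\le C\Lambda$ and $|\zeta''|\le C\Lambda^2$. Since $K\ell\le1/s_0$, estimate (20) yields

$$|2\zeta'\partial_yv+\zeta''v|\le\kappa\mathbf 1_J,\qquad\kappa:=C\Lambda^{2n+2}\delta e^{-K(s_r-s_0)} .$$

Let $Z(y)$ solve $Z''=\mathbf 1_J$ and vanish above $J$. Then $0\le Z\le(s_r-y)^2/2$ and $Z'(0)=-\ell$. Define $Y=\zeta v-\kappa Z$ in $D$ and $Y=0$ in $P$. In the coordinates $(x,y)$,

$$\Delta Y\le-F\ \text{ in }D,\qquad-\partial_yY=g-\kappa\ell\ \text{ on }\Gamma .$$

Integrate by parts against $\varphi\ge0$ and add (18). This shows that $W=\bar W+Y$ satisfies (7) for $E_0$, with boundary heat

$$\hat G=\bar G+g-\kappa\ell .$$

Since $\|g\|_\infty+\kappa\ell\le c_0$, the pattern $\hat G$ is a nonnegative combination of the array's profiles.

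It remains to check $W\ge0$. Since $\kappa\le c_0$,

$$W\ge\tfrac{c_0}2(s_r-y)^2-\zeta|v|\quad\text{in }D.$$

For $y<y_1$ the right side is positive by (21). For $y_1\le y\le s_r-\ell$ it is at least $c_0\ell^2/2-C\Lambda^{2n}\delta>0$. Above this level $\zeta=0$. Hence $W$ is a certificate, and $(E_0,0)\in\mathcal S_\tau$.

*Step 4: count the missing heat.* Use (16), identity (18) with $\varphi=1$, and $g_0+\mu_0=0$:

$$\|\chi_\infty-\mathbf 1_D\|_1\le|D|-\int E_0-\int_\Gamma\hat G\,dx=(2\pi)^n\kappa\ell .$$

By the choice of $K$, we have $\delta e^{-K(s_r-s_0)}\le\Lambda^{(n+1)(\gamma-1)}\varepsilon_M(\delta)$. This proves (a).

**Part (b).** The set $D_0$ satisfies an interior cone condition. For each integer $k\ge1$, the set $D_0\cap\{y>s_0-1/k\}$ therefore contains a ball of radius $c/k$. After decreasing $c$, we can choose this ball and a sign $\varsigma\in\{-1,1\}$ so that $\varsigma\cos(kx_1)\ge c$ on it.

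Let $f\ge0$ be smooth and supported in that ball, with $\int f=\delta$ and $f\le C\delta k^d$. If $k\le2\Lambda/s_0$, then $E_0=\bar E+f\in\mathcal U_\delta$. Choose

$$k=\Big\lceil\frac{\Lambda+2\log\Lambda}{s_0}\Big\rceil,\qquad \varphi=y+\varsigma\,\frac{\sinh(ky)}k\cos(kx_1)\ \text{ in }D .$$

This function is harmonic in $D$. On $\Gamma$ it vanishes, and $0\le\partial_y\varphi\le2$ there. Extend it to an element of $H_0^1(\Omega)$, so that the flux drops out of (2).

Along a safe trajectory, $w(t)\ge0$ and $w(t)=0$ on $P$. Green's formula gives

$$\int(E(t)-E_0)\varphi=\int_\Gamma w(t)\,\partial_y\varphi\,dx\ge0 .$$

In the same way, (18) gives

$$\int(\bar E-\mathbf 1_D)\varphi=-\int_\Gamma\bar W\,\partial_y\varphi\,dx\ge-C .$$

Also $\int f\varphi\ge c\delta e^{ks_0}/k\ge c\Lambda$. Adding the three inequalities, we obtain

$$\int(E(t)-\mathbf 1_D)\varphi\ge c\Lambda-C\ge1 .$$

The integrand vanishes on $P$. On $D$ we have $|\varphi|\le Ce^{ks_r}\le C\Lambda^{2\gamma}\delta^{-\gamma}$. This proves (b).

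**Part (c).** If $M/2\ge\Lambda/s_0$, then $\varepsilon_M(\delta)=\delta^\gamma$ and (b) applies. Otherwise take $k=M/2$, the corresponding hot spot $f$, and

$$\varphi=\varsigma\cosh(ky)\cos(kx_1)\ \text{ in }D,$$

extended to $H^1(\Omega)$. This function is harmonic in $D$, has zero normal derivative on $\Gamma$, and has zero mean on every cell.

Along a safe trajectory driven by the array, (2) therefore gives $\int(E(t)-E_0)\varphi=0$. Since $\bar G$ is constant, (18) gives $\int(\bar E-\mathbf 1_D)\varphi=0$. Thus

$$e^{ks_r}\|E(t)-\mathbf 1_D\|_1\ge\int(E(t)-\mathbf 1_D)\varphi=\int f\varphi\ge c\delta e^{ks_0},$$

which proves (c). ∎

## V. Examples

The examples in this section are analytical.

**Flat front.** In the slab, let $\bar E(y)$ be bounded, at least $1$ for $y<s_0$, and zero above. Suppose that

$$\bar\sigma=s_r-\int_0^{s_0}\bar E\,dy>0.$$

This is the setpoint restriction of [6] with strict inequality. Solve $\bar W''=1-\bar E$ on $(0,s_r)$ with $\bar W(s_r)=\bar W'(s_r)=0$. On $[s_0,s_r]$ we have $\bar W=(s_r-y)^2/2$. On $[0,s_0]$, $\bar W$ is concave with $\bar W'(0)=-\bar\sigma$, so it is decreasing. Hence Assumption 2 holds with $\bar G=\bar\sigma$.

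If $M\sim2a\log(1/\delta)/s_0$ with $a>0$, Theorem 4 shows that the optimal worst-case error of the array is

$$\delta^{\,1+\min\{a,1\}(\gamma-1)+o(1)}.$$

Asymptotically, $(2/s_0)\log(1/\delta)$ cells per lateral direction are thus necessary and sufficient for these arrays to reach the exponent $\gamma$. The depths used in [6], 5 cm and 30 cm, give $\gamma=6$. Up to logarithmic factors, a fixed array then leaves an error $\delta$, the refined array leaves $\delta^6$, and no safe boundary controller does better.

**Melting around a pipe.** In the planar geometry, $1/\gamma$ is the supremum over the initial liquid of the harmonic measure of the target front. Consider a pipe of radius $r_{\rm p}$, a radial initial melt of radius $r_0$, and a target radius $r_1$, with $\int\bar E<|D|$. The preceding verification applies with $y=\log(r/r_{\rm p})$ and $\bar W''=\rho(1-\bar E)$. It gives

$$\gamma=\frac{\log(r_1/r_{\rm p})}{\log(r_0/r_{\rm p})}.$$

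## VI. Conclusion

For heaters that cannot cool, safety of the multidimensional Stefan system is equivalent to a convex constraint on the delivered heat. This yields the maximal safe set for each dwell-time and an optimal event-triggered regulator. In dimension two or more, the constraint $T\ge T_{\rm m}$ rules out safe boundary stabilization of a prescribed shape from any open set of states. In slabs and planar annular regions, under Assumption 2, the best worst-case accuracy is $\delta^{s_r/s_0}$ up to logarithmic factors, and the event-triggered design attains it. The maximal safe set for actuators that can cool, the sharp exponent for general three-dimensional targets, and output feedback are not settled here.
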